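# A Short Convergence Proof for Buffered Asynchronous Federated Learning with Bidirectional Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

QAFeL, due to Ortega and Jafarkhani (2023), combines buffered asynchronous federated learning with quantization in both directions. We give a short proof of its non-convex convergence theorem, in which one elementary lemma controls staleness, local drift and the accumulation of quantization noise together. The published statement is false without two repairs. One coefficient must grow with the number of local steps, and the bound for unbiased server quantizers needs an orthogonality relation that the original proof uses. We give a counterexample for each point. With these repairs we obtain every other published constant, under a weaker condition on the learning rates.

## 1. Introduction

In Federated Learning (FL), clients fit a common model while keeping their data (McMahan et al., 2017). FedBuff (Nguyen et al., 2022) lets them work asynchronously, and the server moves once $K$ updates have arrived. QAFeL (Ortega & Jafarkhani, 2023; hereafter OJ) also quantizes all messages, so clients train from a stale approximation of the server model.

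The main result of OJ, Theorem F.1, bounds the average squared gradient norm, and Corollary F.2 extends it to biased server quantizers. The proof uses six lemmas and two summation corollaries. It also needs separate estimates for staleness, quantization and local drift, and a three-stage expansion of the server step.

We use only the conditional mean and variance of a server step. We then follow a single error vector through the broadcasts, the delay and the local steps. Along this path the means add linearly and the fluctuations add in squares. Appendix A discusses related work and credits the borrowed ideas.

**Contributions.** In this paper, we

- Prove the convergence theorem, for biased and unbiased server quantizers, from *one lemma with a two-line proof*.
- Show that the term $4G$ in the published bound must *grow linearly* in the number $P$ of local steps. We prove the bound with $4PG$, which is the published inequality when $P=1$.
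- Show that the unbiased bound can *fail when updates have zero staleness*. We prove it under the orthogonality relation that OJ use. For small learning rates we remove that relation at the cost of a factor 2, which suffices for the complexity order.

## 2. System description

**Definition 2.1 (Quantizer).** A quantizer with parameter $\delta\in(0,1]$ is a random map $Q$ on $\mathbb R^d$ with $\mathbb E\|Q(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$. It is unbiased if $\mathbb E\,Q(x)=x$.

The clients use an unbiased quantizer $Q_c$ with parameter $\delta_c$. The server uses a quantizer $Q_s$ with parameter $\delta_s$. The server holds a model $x^t$, and all parties hold a hidden state $\hat x^t$, with $\hat x^0=x^0$. A run of Client $n$ for server step $t$, with staleness $\tau_n(t)$, is

$$y^t_{n,0}=\hat x^{t-\tau_n(t)},\qquad y^t_{n,p+1}=y^t_{n,p}-\eta_p\,g_n(y^t_{n,p})\quad(0\le p<P).$$

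Here $g_n$ is a stochastic gradient and the $\eta_p>0$ are local learning rates. The client uploads $Q_c(y^t_{n,0}-y^t_{n,P})$. Writing $\overline\Delta^t$ for the average of the $K$ uploads in the buffer, the updates are

$$x^{t+1}=x^t-\eta_g\overline\Delta^t,\qquad \hat x^{t+1}=\hat x^t+Q_s(x^{t+1}-\hat x^t).$$

We denote the hidden-state error by $e_t=x^t-\hat x^t$.

## 3. Formulation and convergence analysis

The objective is $f=\frac1N\sum_{n=1}^NF_n$, with minimum $f^*$. Put

$$F^*=f(x^0)-f^*,\qquad R=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2 .$$

**Assumption 3.1 (Stochastic gradients).** For all $n$ and $x$, $\mathbb E\,g_n(x)=\nabla F_n(x)$ and $\mathbb E\|g_n(x)-\nabla F_n(x)\|^2\le\sigma_\ell^2$.

**Assumption 3.2 (Losses).** Each $\nabla F_n$ is $L$-Lipschitz and satisfies $\|\nabla F_n\|^2\le G$, where $L,G>0$.

**Assumption 3.3 (Staleness).** For some integer $\tau\ge1$, we have $0\le\tau_n(t)\le\min(t,\tau)$. OJ write $\tau_{\max,K}$ for $\tau$.

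We also make explicit the probability model used in the proof of OJ (Lemma F.7 and Appendix F.5). The numbers $\tau_n(t)$ are fixed in advance. The clients of each buffer are drawn uniformly and independently of the past, with or without replacement. Every stochastic gradient and every quantization uses fresh randomness.

**The published bound.** Let $\alpha_p=\sum_{j<p}\eta_j$, $\beta_P=\sum_{j<P}\eta_j^2$ and $\rho=\sqrt{1-\delta_s}$. Define

$$\phi_u=\sum_{j=1}^{T-1}\rho^{2j},\qquad \phi_b=\Big(\sum_{j=1}^{T-1}\rho^{j}\Big)^2,$$

$$
\begin{aligned}
U(C,\phi)={}&\frac{2F^*}{\eta_g\alpha_PT}
+3L^2\beta_P\Big(\eta_g^2\Big(\tau^2+\frac{\tau(1-\delta_c)}K\Big)+1\Big)(\sigma_\ell^2+PG)\\
&+\Big(\frac{L\eta_g}{\alpha_P}+3L^2\eta_g^2\phi\Big)\frac{2-\delta_c}K\,\beta_P\,(\sigma_\ell^2+CG).
\end{aligned}
$$

Theorem F.1 of OJ asserts $R\le U(4,\phi_u)$ for unbiased $Q_s$, and their Corollary F.2 asserts $R\le U(4,4/\delta_s^2)$ for any $Q_s$. The proof of the former uses, in Lemma F.9, the relation

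$$\mathbb E\langle e_t,\overline\Delta^t\rangle=0\quad\text{for all }t.\tag{1}$$

This holds if $Q_s$ is unbiased and $\tau_n(t)\ge1$ for all $n$ and $t\ge1$, because the buffer then does not depend on the latest broadcast. Unbiasedness alone does not imply it.

**Conditions on the learning rates.** Put $\gamma=\eta_g\alpha_P$ and $\lambda=L\gamma$. For $\phi=\phi_u$ or $\phi=\phi_b$, we require

$$\lambda+\tfrac32\lambda^2\phi\le\tfrac23.\tag{2}$$

OJ require, with $\Phi=1/\delta_s$ or $\Phi=4/\delta_s^2$ respectively,

$$\big(3\alpha_PL^2\eta_g^2\Phi+L\eta_g\big)\Big(1+\frac{1-\delta_c}K\Big)P\eta_p\le1\quad\text{for all }p.\tag{3}$$

Their condition implies ours. In both cases $1+\phi\le\Phi$, where the second case uses $\rho\le1-\delta_s/2$. Averaging (3) over $p$ therefore gives $\lambda+3\lambda^2(1+\phi)\le1$. So the left side of (2) is at most $(1+\lambda-3\lambda^2)/2\le13/24$.

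**Theorem 3.4 (Convergence of QAFeL).** *Let Assumptions 3.1–3.3 hold.*

1. *If (1) holds, and (2) holds with $\phi=\phi_u$, then $R\le U(4P,\phi_u)$.*
2. *For any server quantizer, if (2) holds with $\phi=\phi_b$, then $R\le U(4P,\phi_b)\le U(4P,4/\delta_s^2)$.*

**Corollary 3.5 (Allowing zero staleness).** *Under Assumptions 3.1–3.3, if $Q_s$ is unbiased and $\lambda\le\delta_s/6$, then $R\le2\,U(4P,\phi_u)$, whether or not (1) holds.*

Both results are proved in Appendix B. Substituting the learning rates of OJ into the corollary gives the order of convergence.

**Proposition 3.6 (Complexity order).** *Under Assumptions 3.1–3.3, let $Q_s$ be unbiased, $\eta_p=1/(K\sqrt{TP})$, $\eta_g=K$ and $T\ge36L^2P/\delta_s^2$. With $S=\sigma_\ell^2+PG$,*

$$R=\mathcal O\Big(\frac{F^*}{\sqrt{TP}}+\frac{L(2-\delta_c)S}{K\sqrt{TP}}+\frac{L^2(2-\delta_c)S}{\delta_sTK}+\frac{L^2\big((K\tau)^2+K\tau(1-\delta_c)+1\big)S}{TK^2}\Big).$$

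This is Corollary F.3 of OJ with the factor $P$ restored in the two middle terms. We keep $K\tau$ where they substitute $\tau_{\max,1}$.

## 4. Counterexamples

Each example satisfies all the hypotheses of Theorem F.1 of OJ. Neither is used in the proof of Theorem 3.4.

**The coefficient of $G$ must grow with $P$.** Take $d=1$, $N=2$, $K=\eta_g=\tau=1$ and $x^0=0$. Use exact gradients, identity quantizers and zero staleness. Then $e_t=0$, so (1) holds. Let $f'(x)$ be the projection of $x$ onto $[-1,1]$, and let $F_{1,2}(x)=f(x)\pm x$. Thus $L=1$, $G=4$ and $F^*=0$.

Set $\eta_p=\eta=(TP)^{-1/2}$, which satisfies (3) for large $T$. All iterates stay in $[-1,1]$, and $x^{t+1}=(1-h)x^t\pm h$ with independent fair signs, where $h=1-(1-\eta)^P$. Hence

$$\mathbb E(x^t)^2=\frac h{2-h}\big(1-(1-h)^{2t}\big).$$

Fix $P$ and let $T\to\infty$. Then $h\sim P\eta$ and $Th\to\infty$, so $R\sim P\eta/2$. For fixed $\phi$, however, $U(C,\phi)\sim4C\eta$. Any valid coefficient therefore satisfies $C\ge P/8$, and both published bounds fail for $P\ge33$.

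**Relation (1) cannot simply be dropped, even for $P=1$.** Let $m$ be a large integer and set

$$P=\eta_g=\tau=\delta_c=1,\quad \eta_0=\gamma=m^{-2},\quad \delta_s=6\gamma^2,\quad T=m^3,\quad K=N=m^4.$$

Use exact gradients and zero staleness. All clients have the same loss $f$ on $\mathbb R^{T+1}$, whose gradient is the projection onto the ball $\|x\|^2\le G$. We choose $G$ below. Here $L=1$, and (3) reads $\frac12+\gamma\le1$.

Let $\epsilon_0,\dots,\epsilon_T$ be the standard basis, indexed cyclically, and let $x^0=\epsilon_0$. Define $Q_s(0)=0$ and $Q_s(w)=w\pm\rho\|w\|\epsilon_{j+1}$, where the sign is fair and $j$ indexes the last nonzero coordinate of $w$. This quantizer is unbiased with parameter $\delta_s$. While $\hat x^t$ stays in the ball,

$$x^{t+1}=(1-\gamma)x^t+\gamma e_t,\qquad x^{t+1}-\hat x^t=(1+\gamma)e_t-\gamma x^t .$$

By induction, for $1\le t\le T$, the vector $e_t$ is a nonzero multiple of $\epsilon_t$, and $x^t$ lies in the span of $\epsilon_0,\dots,\epsilon_{t-1}$. So $X_t=\|x^t\|^2$ and $Y_t=\|e_t\|^2$ obey a deterministic recursion that does not involve $G$:

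$$X_{t+1}=(1-\gamma)^2X_t+\gamma^2Y_t,\qquad Y_{t+1}=\rho^2\big((1+\gamma)^2Y_t+\gamma^2X_t\big),\qquad (X_0,Y_0)=(1,0).$$

For large $m$ we have $Y_{t+1}\ge(1+\gamma)Y_t$, and then $X_t\le1+\gamma Y_t$ by induction. Since $Y_1=\rho^2\gamma^2$, for $T-2m^2\le t\le T$ we get $Y_t\ge e^{m/2}$ and hence $X_t\le Y_t$. In this range $Y_t$ grows by a factor of at most $1+3\gamma$ per step, so $Y_t\ge e^{-6}Y_T$.

Choose $G=2Y_T$. Then $X_t+Y_t\le G$ for all $t\le T$, so $x^t$ and $\hat x^t$ stay in the ball. For each of the last $m^2$ indices $t<T$,

$$X_t\ge\gamma^2\sum_{j=1}^{m^2}(1-\gamma)^{2j-2}\,Y_{t-j}\ge e^{-9}\gamma Y_T .$$

Thus $TR\ge e^{-9}G/2$. On the other hand, $T\,U(4,\phi_u)\le m^2+10G/m=o(G)$, so the published bound fails for large $m$.

## 5. Conclusion

The convergence of QAFeL follows from a descent inequality, the contraction of the hidden-state error and one accumulation lemma. The qualitative conclusions of OJ survive the repairs: client quantization enters at order $T^{-1/2}$, while server quantization and staleness enter at order $T^{-1}$. We do not determine the best coefficient $C$, which lies between $P/8$ and $4P$.

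# Appendix

## A. Related work

The closest argument is that of OJ, which builds on Nguyen et al. (2022) and the perturbed iterates of Mania et al. (2017). We keep its descent step, which is also standard for SGD with biased gradients (Ajalloeian & Stich, 2020). We also keep the one-step contraction of the hidden-state error, found earlier in CHOCO-SGD (Koloskova et al., 2019) and EF21-P (Gruntkowska et al., 2023).

We take the idea of splitting an accumulated error into bias and noise from Stich and Karimireddy (2019), who apply it separately to delays, compression and local steps. Lemma B.1 is an elementary form of that idea. The simplification here comes from applying it along one chain that passes through all three.

The later paper of Ortega and Jafarkhani (2024) states a different theorem, with bounded heterogeneity in place of bounded gradients and with $1/\delta_s^2$ for every server quantizer. Toghani and Uribe (2022) and Koloskova et al. (2022) analyze asynchronous methods without quantization. Yang et al. (2025) study compressed uploads without a quantized broadcast. None of these states the bound studied here, and we know of no other proof of it.

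## B. Convergence analysis and proof

For a random vector $Z$, write $|Z|=(\mathbb E\|Z\|^2)^{1/2}$. For a sequence of them, write $|Z|_T=(\frac1T\sum_{t=0}^{T-1}|Z_t|^2)^{1/2}$. Both are norms. Sequences are zero at negative times, so a fixed delay does not increase $|\cdot|_T$.

Let $\mathbb E_t$ condition on the history up to and including $x^t$ and $\hat x^t$. The randomness of a run is revealed only when its upload is used. Put

$$u_t=\overline\Delta^t/\alpha_P,\qquad v_t=\mathbb E_tu_t,\qquad r_t=\nabla f(x^t)-v_t,\qquad D=|v|_T .$$

Then $x^{t+1}=x^t-\gamma u_t$ is an SGD step whose bias is measured by $r_t$. We also use the constants

$$a=\alpha_P\sqrt G,\quad b=\sigma_\ell\sqrt{\beta_P},\quad \kappa=\frac{2-\delta_c}K,\quad B=\max_{n,\;t<T}|y^t_{n,0}-y^t_{n,P}|,\quad V=\frac{\kappa B^2}{\alpha_P^2}.$$

Sections B.3–B.5 prove the following estimates, with $\phi$ as in Theorem 3.4:

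$$B\le a+b,\qquad B^2\le a^2+b^2+2L\alpha_P\,b(a+b),\tag{4}$$

$$D^2\le G,\qquad |u_t-v_t|^2\le V,\tag{5}$$

$$|e|_T^2\le\phi\,\gamma^2(D^2+V),\tag{6}$$

$$|r|_T\le L\Big(\gamma\tau D+\frac a2+\sqrt{|e|_T^2+\tau\gamma^2V+b^2}\,\Big).\tag{7}$$

### B.1. Detailed proof of the main theorem

Put $\theta=Lb/\sqrt G$. We always have $R\le G$. Since $\alpha_P^2\le P\beta_P$, the second term of $U$ is at least $3(\lambda^2\tau^2+\theta^2)G$. We may therefore assume

$$\lambda^2\tau^2+\theta^2\le\tfrac13.\tag{8}$$

**Descent.** By smoothness and (5),

$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\gamma\,\mathbb E\langle\nabla f(x^t),v_t\rangle+\tfrac{\gamma\lambda}2\big(|v_t|^2+V\big).$$

Insert $2\,\mathbb E\langle\nabla f(x^t),v_t\rangle=|\nabla f(x^t)|^2+|v_t|^2-|r_t|^2$ and sum over $t$ to get

$$R\le\frac{2F^*}{\gamma T}+|r|_T^2-(1-\lambda)D^2+\lambda V .$$

Square (7) using the Cauchy–Schwarz bound $(x+y/2+z)^2\le4x^2+3y^2+\frac32z^2$, and apply (6). The total coefficient of $D^2$ is $4\lambda^2\tau^2+\frac32\lambda^2\phi+\lambda-1$. By (2) and (8), this is at most $3\lambda^2\tau^2$. Since $D^2\le G$,

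$$R\le\frac{2F^*}{\gamma T}+3L^2(\eta_g^2\tau^2+1)a^2+\tfrac32L^2b^2+\Big(\lambda+\tfrac32\lambda^2\tau+\tfrac32\lambda^2\phi\Big)V.\tag{9}$$

With $B\le a+b$, this is already the theorem up to an absolute factor. The rest of this subsection removes that factor.

**The constants.** Let $A=L\eta_g\kappa/\alpha_P$ and $M=\frac32\lambda\tau A=\frac32L^2\eta_g^2\tau\kappa$. The last term of (9) equals $(A+M+\frac32L^2\eta_g^2\phi\kappa)B^2$. As $L\alpha_Pb=\theta a$, the two bounds in (4) can be written as

$$
\begin{aligned}
MB^2&\le 2Mb^2+3\lambda\tau Aa^2-M(b-a)^2,\\
AB^2&\le Ab^2+(1+4\theta)Aa^2+2L^2\eta_g\kappa\,b(b-a).
\end{aligned}
$$

By (8), $3\lambda\tau+4\theta\le5/\sqrt3<3$. Completing the square, the two terms containing $b-a$ sum to at most $\frac{2\kappa}{3\tau}L^2b^2\le\frac32L^2b^2$. Using $\frac32B^2\le3(a^2+b^2)$ for the term with $\phi$, we obtain

$$R\le\frac{2F^*}{\gamma T}+3L^2(\eta_g^2\tau^2+1)a^2+3L^2(\eta_g^2\tau\kappa+1)b^2+\big(A+3L^2\eta_g^2\phi\kappa\big)(b^2+4a^2).$$

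Finally, $\tau\kappa\le\tau^2+\tau(1-\delta_c)/K$ and $a^2\le\beta_PPG$, so $R\le U(4P,\phi)$. ∎

### B.2. Technical lemma

**Lemma B.1 (Accumulation).** *Let square-integrable random vectors satisfy $|Z_{j+1}|\le|Z_j+W_j|$ for $0\le j<k$. Let $\overline W_j$ be the conditional mean of $W_j$ given some $\sigma$-field for which $Z_j$ is measurable. Then*

$$|Z_k|\le\sum_{j<k}|\overline W_j|+\Big(|Z_0|^2+\sum_{j<k}|W_j-\overline W_j|^2\Big)^{1/2}.$$

*Proof.* Orthogonality gives $|Z_{j+1}|^2\le(|Z_j|+|\overline W_j|)^2+|W_j-\overline W_j|^2$. Now induct, using $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$ for $x\ge0$. ∎

### B.3. Bounding the server step

Fix a run and drop the indices $n$ and $t$ from $y^t_{n,p}$. Local step $p$ has conditional mean of norm at most $\eta_p\sqrt G$ and variance at most $\eta_p^2\sigma_\ell^2$. Lemma B.1 gives $|y_p-y_0|\le a+b$ for all $p\le P$, which is the first bound in (4).

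For the second, write $y_0-y_P=h+\xi$ with $h=\sum_p\eta_p\nabla F_n(y_p)$. Then $|h|\le a$. The vector $\xi$ is a sum of martingale differences, with $|\xi|\le b$ and $\mathbb E[\xi\mid y_0]=0$. Hence

$$\mathbb E\langle h,\xi\rangle=\mathbb E\langle h-\alpha_P\nabla F_n(y_0),\xi\rangle\le L\alpha_P(a+b)\,b,$$

and expanding $|h+\xi|^2$ completes (4).

Since $Q_c$ is unbiased, an upload of Client $n$ has second moment at most $(2-\delta_c)B^2$ and conditional mean $\alpha_P\mu_n$, where

$$\mu_n=\sum_{p<P}\frac{\eta_p}{\alpha_P}\,\mathbb E_t\nabla F_n(y^t_{n,p}),\qquad v_t=\frac1N\sum_n\mu_n.\tag{10}$$

In particular $\|v_t\|^2\le G$. Given the history, two uploads in a buffer are uncorrelated if clients are drawn with replacement. Without replacement, the trace of their covariance is $-\alpha_P^2\sum_n\|\mu_n-v_t\|^2/(N(N-1))\le0$. A variance is at most the second moment, so $|\overline\Delta^t-\mathbb E_t\overline\Delta^t|^2\le(2-\delta_c)B^2/K$. This proves (5).

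### B.4. Bounding the hidden-state error

The server quantizes $x^{t+1}-\hat x^t=e_t-\gamma u_t$, and $e_{t+1}$ is the residual. Therefore

$$|e_{t+1}|\le\rho\,|e_t-\gamma u_t|,\qquad e_0=0.\tag{11}$$

Under (1), squaring and unrolling gives $|e_t|^2\le\gamma^2\sum_{j=1}^{T-1}\rho^{2j}|u_{t-j}|^2$ for $t<T$. In general, the triangle inequality gives $|e_t|\le\gamma\sum_{j=1}^{T-1}\rho^j|u_{t-j}|$. Average the first bound over $t$, or apply Minkowski's inequality to the second. In either case $|e|_T^2\le\phi\gamma^2|u|_T^2$. Since $|u|_T^2\le D^2+V$ by (5), this proves (6).

### B.5. Bounding staleness, quantization and local drift together

Fix $t$, $n$ and $p$. Let $s=t-\tau_n(t)$ and $t_0=\max(t-\tau,0)\le s$. Apply Lemma B.1 to the chain

$$\underbrace{e_{t_0},\ \dots,\ e_s}_{\text{before the run starts}},\qquad\underbrace{x^{s+1}-\hat x^s,\ \dots,\ x^t-\hat x^s}_{\text{the server moves}},\qquad\underbrace{x^t-y^t_{n,1},\ \dots,\ x^t-y^t_{n,p}}_{\text{the client moves}}.$$

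The first $t-t_0$ increments are $-\gamma u_j$ for $t_0\le j<t$, with conditional means $-\gamma v_j$. They satisfy the hypothesis by (11) when $j<s$, and with equality when $j\ge s$. The remaining increments are $\eta_ig_n(y^t_{n,i})$ for $i<p$. Hence

$$|x^t-y^t_{n,p}|\le\gamma\sum_{j=1}^{\tau}|v_{t-j}|+\alpha_p\sqrt G+\sqrt{|e_{t-\tau}|^2+\tau\gamma^2V+b^2}.$$

The right side does not depend on $\tau_n(t)$, so time-varying delays need no further argument. By (10), smoothness and Jensen's inequality,

$$|r_t|\le\frac LN\sum_n\sum_{p<P}\frac{\eta_p}{\alpha_P}\,|x^t-y^t_{n,p}| .$$

Combine these two bounds, use $\sum_p\eta_p\alpha_p\le\alpha_P^2/2$, and take $|\cdot|_T$. This proves (7) and completes the proof of Theorem 3.4.

### B.6. Proof of Corollary 3.5

Only (6) needs replacing. Since $Q_s$ is unbiased, $e_t$ has mean zero given the history just before the quantization that produces $\hat x^t$. That history determines $\nabla F_n(x^t)$, and it determines $\mu_n$ whenever $\tau_n(t)\ge1$. If $\tau_n(t)=0$, then $|\mu_n-\nabla F_n(x^t)|\le L(|e_t|+a+b)$. Therefore

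$$-2\gamma\,\mathbb E\langle e_t,u_t\rangle\le2\lambda|e_t|\big(|e_t|+a+b\big)\le3\lambda|e_t|^2+\lambda(a+b)^2 .$$

Squaring and unrolling (11) now gives

$$|e|_T^2\le\phi_u\Big(\gamma^2(D^2+V)+3\lambda|e|_T^2+\lambda(a+b)^2\Big).$$

As $\lambda\phi_u\le1/6$, it follows that $|e|_T^2\le2\phi_u\gamma^2(D^2+V)+\frac13(a+b)^2$.

Condition (2) holds with $\phi=2\phi_u$, because $\lambda+3\lambda^2\phi_u\le\frac32\lambda\le\frac14$. Section B.1 thus yields $R\le U(4P,2\phi_u)+L^2(a^2+b^2)$. Doubling $\phi_u$ at most doubles the third term of $U$, and $L^2(a^2+b^2)$ is at most its second term. Hence $R\le2\,U(4P,\phi_u)$. ∎
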